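\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{frontmatter}
\title{Sharp guarantees for data completion from geometric separation alone.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data made of two kinds of structure can be split into its components, and its missing part restored, by one $\ell^1$ minimization over two Parseval frames. King and Murphy proved that this works when a joint concentration $\kappa$ is below $1/2$. If nothing is missing, $\kappa$ reduces to the concentration $\kappa_0$ that governs separation. This note determines how much data may be lost at random when only $\kappa_0$ is known. For frames of $N$ vectors in $\R^n$, the number $s=\kappa_0^2N$ takes the role of the sparsity. Order $s\log(en/s)$ generic measurements are enough, and so are order $s\log n\log N$ random pixels if the frame vectors have entries $O(n^{-1/2})$. Pairs of orthonormal bases attain both orders, the second whenever $s$ is at least a fixed power of $n$. In particular, losing a generic half of the data raises the concentration of two such bases by at most a constant factor, while losing half of the pixels can raise it by a factor of order $\log n$, and by no more.
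\end{abstract}

\end{frontmatter}

A finite family of vectors $\varphi$ in $\cH=\R^n$ is a \emph{Parseval frame} if its analysis operator $\Phi x=(\langle x,\varphi\rangle)_\varphi$ is an isometry. Suppose that the components of $x^0=x_1^0+x_2^0$ are nearly sparse in Parseval frames $\Phi_1,\Phi_2$, with their significant coefficients in index sets $\Lambda_1,\Lambda_2$, called the \emph{clusters}. Suppose also that $\cH=\cH_K\oplus\cH_M$ splits orthogonally into a known and a missing part, so that only the projection $P_Kx^0$ is observed. Write
\begin{align*}
\|(x_1,x_2)\|&=\|\Phi_1x_1\|_1+\|\Phi_2x_2\|_1,\\
\|(x_1,x_2)\|_\Lambda&=\|\one_{\Lambda_1}\Phi_1x_1\|_1+\|\one_{\Lambda_2}\Phi_2x_2\|_1 .
\end{align*}
Following \cite{ESQD}, separation and completion can be carried out together by solving
\begin{equation}\label{prog}
\min\|(x_1,x_2)\|\quad\text{s.t.}\quad P_K(x_1+x_2)=P_Kx^0 .
\end{equation}
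King and Murphy \cite{KM} analyzed this program through the \emph{joint concentration}
\[
\kappa=\sup\left\{\frac{\|(x_1,x_2)\|_\Lambda}{\|(x_1,x_2)\|}\;:\;x_1-x_2\in\cH_M,\ (x_1,x_2)\neq0\right\}.
\]
They showed that if $\kappa<1/2$ and the coefficients of $(x_1^0,x_2^0)$ outside the clusters have $\ell^1$ norm at most $\delta$, then every minimizer satisfies $\|x_1^\star-x_1^0\|_2+\|x_2^\star-x_2^0\|_2\le2\delta/(1-2\kappa)$. For $\cH_M=\{0\}$ this is the separation guarantee of Donoho and Kutyniok \cite{DK}, and $\kappa$ becomes
\[
\kappa_0=\sup_{x\neq0}\frac{\|(x,x)\|_\Lambda}{\|(x,x)\|}.
\]
Always $\kappa\ge\kappa_0$. We ask for a converse: \emph{if all we know about two frames is how well they separate complete data, how much of the data can they afford to lose?}

Earlier guarantees need more information than $\kappa_0$. The bounds in \cite{DLK,Do}, which build on \cite{KKZ}, use cluster coherences of the frames projected onto the missing part. Results on random measurements of a dictionary use restricted isometry constants \cite{RSV}, restricted eigenvalues \cite{RZ}, or the conditioning or angle of a descent cone \cite{MBKW}. The closest is that of Casazza, Chen and Lynch \cite{CCL}, who assume only a null space property. Their number of measurements, however, depends on a lower bound for the dictionary on a cone, which they obtain by compactness and do not estimate. Below we bound $\kappa$ by $\kappa_0$ with no such parameter, for two models of random loss, and then show that both bounds are sharp. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

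\begin{thm}\label{upper}
Let $\Phi_1,\Phi_2$ be Parseval frames for $\R^n$, $n\ge2$, with at most $N$ vectors each. Given clusters $\Lambda_1,\Lambda_2$, put $s=\kappa_0^2N$.
\begin{enumerate}
\item[(i)] Let $\cH_K$ be a uniformly distributed subspace of dimension $k\ge1$. With probability at least $1-e^{-k/32}$, all clusters satisfy
\[
\kappa\le C\sqrt{\frac{s\log(en/k)}{k}} .
\]
\item[(ii)] Suppose that all entries of all frame vectors are at most $\mu/\sqrt n$ in modulus. Let each coordinate (pixel) be known independently with probability $p\in(0,1)$, and put $\lambda=\log\frac1{1-p}$. With probability at least $1-\frac1{2n}$, all clusters satisfy
\[
\kappa\le\kappa_0+C\mu\sqrt{\frac{s\log n\log N}{\lambda n}} .
\]
\end{enumerate}
\end{thm}

Theorem \ref{upper} assumes nothing about the size of the clusters or the coherence between the frames. For two orthonormal bases with small $\kappa_0$, part (i) says that a generic fraction $C\kappa_0^2\log(1/\kappa_0)$ of the data gives $\kappa\le1/4$, and hence an error of at most $4\delta$ in (\ref{prog}). This fraction does not depend on the dimension. In part (ii), $\lambda$ is comparable to $p$ when $p\le1/2$, so the corresponding fraction of pixels is $C\mu^2\kappa_0^2\log^2n$.

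The proof reduces both parts to the radius of a random section of a polytope, and we estimate this radius by known methods. For (i) we need a bound of Kashin--Garnaev--Gluskin type \cite{GG}, which we derive using \v{S}id\'ak's inequality in the manner of Gluskin \cite{Gl}. For (ii) we adapt to redundant systems the entropic descent argument that Burstein, Iosevich and Krause \cite{BIK} used for subsampled unitary matrices.

\begin{proof}
Given $x_1,x_2$, put $u=(x_1+x_2)/2$ and $v=(x_1-x_2)/2$, so that $(x_1,x_2)=(u,u)+(v,-v)$. Neither $\|\cdot\|$ nor $\|\cdot\|_\Lambda$ is affected by the sign of the second component. Hence
\begin{align*}
\|(x_1,x_2)\|_\Lambda&\le\kappa_0\|(u,u)\|+\kappa_0\|(v,v)\|\\
&\le\kappa_0\|(x_1,x_2)\|+2\kappa_0\|(v,v)\|\\
&\le\kappa_0\|(x_1,x_2)\|+2\sqrt s\,\|x_1-x_2\|_2,
\end{align*}
where the last step uses $\|\Phi_iv\|_1\le\sqrt N\|v\|_2$. Let $\mathcal P$ be the convex hull of the vectors of both frames and their negatives. If $\|(x_1,x_2)\|=1$, then $x_1-x_2=\Phi_1^T\Phi_1x_1-\Phi_2^T\Phi_2x_2$ lies in $\mathcal P$. Therefore
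\begin{equation}\label{radius}
\kappa\le\kappa_0+2\sqrt s\,\rho,\qquad\rho=\max\{\|y\|_2:y\in\mathcal P\cap\cH_M\}.
\end{equation}

\emph{Part (i).} We may take $\cH_M=\ker\Gamma$ for a standard Gaussian $k\times n$ matrix $\Gamma$. Let $g$ be a standard Gaussian vector in $\R^n$. We use three facts.
\begin{itemize}
\item The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{Si}.
\item For every closed set $Z$, $\E\exp(\dist(g,Z)^2/4)\le1/\PP(g\in Z)$ \cite{Ma}.
\item If $T$ is a set of unit vectors with $\E\sup_{y\in T}\langle g,y\rangle\le\sqrt k/4$, then $\ker\Gamma$ misses $T$ with probability at least $1-e^{-k/32}$. This is a case of Gordon's theorem \cite{Go}; see \cite[Chapter 9]{FR}.
\end{itemize}
Put $t=\sqrt{2\log(1024n/k)}$, and let $Z$ be the set of $z$ with $|\langle z,\varphi\rangle|\le t$ for all vectors $\varphi$ of both frames. These vectors satisfy $\|\varphi\|_2\le1$ and $\sum\|\varphi\|_2^2=2n$. Since $t^2\ge2$, every nonzero $\varphi$ has
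\[
\PP(|\langle g,\varphi\rangle|>t)\le e^{-t^2/(2\|\varphi\|_2^2)}\le\|\varphi\|_2^2\,e^{-t^2/2}.
\]
The first fact and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ give
\[
\PP(g\in Z)\ge\exp(-4ne^{-t^2/2})=e^{-k/256}.
\]
The second fact and Jensen's inequality then give $\E\dist(g,Z)\le\sqrt k/8$.

Let $\rho_0=8t/\sqrt k$, and let $T$ be the set of unit vectors $y$ with $\rho_0y\in\mathcal P$. For $y\in T$ we have $\langle g,y\rangle\le t/\rho_0+\dist(g,Z)$, so the third fact applies. When $\ker\Gamma$ misses $T$, convexity gives $\rho\le\rho_0$. As $\kappa_0\le\sqrt{s/k}$, part (i) follows from (\ref{radius}).

\emph{Part (ii).} Let $\mathcal D\subset[-1,1]^n$ consist of the at most $4N$ vectors $\pm\sqrt n\,\varphi/\mu$. For a probability distribution $\sigma$ on $\mathcal D$, write $f_\sigma=\sum_d\sigma(d)\,d$.

Consider words in the $2n+1$ letters $*$ and $(i,\epsilon)$, where $i$ is a pixel and $\epsilon=\pm1$. A word is read from left to right, starting with the uniform distribution $\sigma$ at level $j=1$. The letter $(i,\epsilon)$ multiplies each $\sigma(d)$ by $\exp(\epsilon2^{-j}d(i))$ and renormalizes. The letter $*$ raises the level by one. If a word $\omega$ ends with its $j$th $*$ and produces $\sigma$, put
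\[
A(\omega)=\{i:|f_\sigma(i)|>2^{-j}\}.
\]
These sets are not random, and a fixed set $A$ of pixels is entirely missing with probability $e^{-\lambda|A|}$. Take a union bound over the words of each length $L=|\omega|$. With probability at least $1-\sum_{L\ge1}(2n+1)^{-L}=1-\frac1{2n}$,
\begin{equation}\label{words}
|A(\omega)|\le\frac{2|\omega|\log(2n+1)}{\lambda}\quad\text{whenever $A(\omega)$ is entirely missing.}
\end{equation}

Assume (\ref{words}), and let $f=f_\pi$ vanish on the known pixels. We write a word for $f$. At level $j$, as long as some $(i,\epsilon)$ satisfies $\epsilon(f(i)-f_\sigma(i))>2^{-j}$, append that letter. When none does, append $*$. By Hoeffding's lemma, a letter $(i,\epsilon)$ appended at level $j$ lowers the relative entropy $\sum_d\pi(d)\log(\pi(d)/\sigma(d))$ by
\begin{align*}
\epsilon2^{-j}f(i)-\log\sum_d\sigma(d)e^{\epsilon2^{-j}d(i)}
&\ge\epsilon2^{-j}(f(i)-f_\sigma(i))-\tfrac12 4^{-j}\\
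&>\tfrac124^{-j}.
\end{align*}
The relative entropy is nonnegative and starts at no more than $\log(4N)$. Thus every level ends, and the numbers $M_j$ of letters $(i,\epsilon)$ used at level $j$ satisfy $\sum_j4^{-j}M_j\le2\log(4N)$. If $\omega_j$ is the word up to and including its $j$th $*$, then
\[
\sum_{j\ge1}4^{-j}|\omega_j|=\frac43\sum_{j\ge1}4^{-j}(M_j+1)\le3\log(4N).
\]
At the end of level $j$ we have $\|f-f_\sigma\|_\infty\le2^{-j}$. So $A(\omega_j)$ is entirely missing, and it contains every pixel with $2^{1-j}<|f(i)|\le2^{2-j}$. By (\ref{words}),
\[
\|f\|_2^2\le16\sum_{j\ge1}4^{-j}|A(\omega_j)|\le\frac{96\log(2n+1)\log(4N)}{\lambda}.
\]
Every element of $\mathcal P\cap\cH_M$ equals $\mu f/\sqrt n$ for such an $f$, so (\ref{radius}) gives part (ii).
\end{proof}

Estimate (\ref{radius}) discards everything about the clusters except $\kappa_0$, and one might expect a better bound when the clusters are small or are fixed in advance. The next theorem, which is the main point of this note, shows that in general there is none.

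\begin{thm}\label{lower}
There is an absolute constant $s_0$ with the following property. Let $n$ be a power of two, let $N=Rn$ for an integer $R\ge1$, and let $s_0\le s\le n$. In each case below there are Parseval frames for $\R^n$ with at most $N$ vectors each, which are orthonormal bases if $R=1$, and clusters with $\kappa_0^2N\le s$, that behave as stated.
\begin{enumerate}
\item[(i)] Each cluster has one element. If $\cH_K$ is a uniformly distributed subspace of dimension $1\le k<n/4$, then with probability at least $1-2e^{-ck}$,
\[
\kappa\ge\min\left\{\frac34,\ c\sqrt{\frac{s\log(en/k)}{k}}\right\}.
\]
\item[(ii)] Let $\mu\ge5$ and $0<\lambda\le\frac1{40}\log s$ be given. All entries of all frame vectors are at most $\mu/\sqrt n$ in modulus. If each pixel is known independently with probability $p=1-e^{-\lambda}$, then with probability at least $1-s^{-c}$,
\[
\kappa\ge\min\left\{\frac34,\ c\mu\sqrt{\frac{s\log^2s}{\lambda n}}\right\}.
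\]
\end{enumerate}
\end{thm}

Part (i) matches Theorem \ref{upper}(i), including its dependence on the redundancy. For bases, the remaining range $k\ge n/4$ is matched by $\kappa\ge\kappa_0$. Thus a signal with just two nonzero coefficients can be separable with a wide margin and still require a number of measurements proportional to $n$. Part (ii) matches Theorem \ref{upper}(ii) when $s\ge N^\eta$ for a fixed $\eta>0$, up to a constant depending on $\eta$. For two bases with entries $O(n^{-1/2})$ and half of the pixels missing, the largest $\kappa_0$ that guarantees recovery is therefore of order $1/\log n$.

For bases these bounds describe failure of the program itself. If $\kappa>1/2$ is witnessed by $(x_1,x_2)$, put $x_1^0=\Phi_1^T\one_{\Lambda_1}\Phi_1x_1$ and $x_2^0=-\Phi_2^T\one_{\Lambda_2}\Phi_2x_2$. This signal, which depends on $\cH_M$, has $\delta=0$. The pair $(x_1^0-x_1,x_2^0+x_2)$ is feasible in (\ref{prog}) and has a strictly smaller objective than $(x_1^0,x_2^0)$. If also $\kappa_0<1/2$, then $(x_1^0,x_2^0)$ is the best decomposition of $x^0$, so no minimizer even has the correct sum.

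The squared logarithm should be compared with what is known for a single bounded orthonormal basis. There, one logarithm suffices for a fixed signal \cite{CP}, and Cand\`es and Romberg \cite{CR} conjectured the same for all signals on a fixed support. None is needed for a random support at a fixed sampling rate \cite{CZJDL}. B{\l}asiok et al.\ \cite{BLLMR} proved that the Walsh basis needs two logarithms, but their bad support is chosen after the sample is seen. In Theorem \ref{lower}(ii) the clusters are fixed before the pixels are drawn. From \cite{BLLMR} we borrow the use of indicators of subspaces over $\F_2$.

Both examples come from a lemma that plants a small matrix in a pair of frames. Call $T\subset\F_2^d$ a \emph{Sidon set} if no four distinct elements of $T$ sum to zero. For such a set and uniform $\xi\in\F_2^d$, the sum $\sum_{i\in T}v_i(-1)^{\xi\cdot i}$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. H\"older's inequality gives the standard consequence
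\begin{equation}\label{sidon}
\E_\xi\Big|\sum_{i\in T}v_i(-1)^{\xi\cdot i}\Big|\ge\frac{\|v\|_2}{\sqrt3}.
\end{equation}

\begin{lem}\label{plant}
Let $n=2\nu$ be a power of two and $R\ge1$ an integer. Let $D\in\R^{S\times Q}$ have entries of modulus at most $a$, where $a\ge1$. Suppose that a nonempty set $\Lambda\subset Q$ satisfies
\begin{equation}\label{compat}
\|\one_\Lambda w\|_1\le\theta\|Dw\|_2\qquad\text{for all }w\in\R^Q.
\end{equation}
Assign to each row $i\in S$ a number $m_i\in\{1,4,16,\dots\}$, and assume
\begin{equation}\label{size}
10\,a|S||Q|\le\sqrt\nu,\qquad|S|^3\max_im_i\le\nu .
\end{equation}
Then there are Parseval frames for $\R^n$ with at most $Rn$ vectors each (orthonormal bases if $R=1$), clusters of size $|\Lambda|$, and unit vectors $e_i$, $i\in S$, supported on disjoint sets of $m_i$ pixels, such that:
\begin{enumerate}
\item[(a)] $\kappa_0\le2\theta/\sqrt R$.
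\item[(b)] For every $w\in\R^Q$ there are $x_1,x_2$ with $x_2-x_1=2\nu^{-1/2}\sum_i(Dw)_ie_i$,
\[
\|(x_1,x_2)\|_\Lambda\ge2\|\one_\Lambda w\|_1,\qquad\|(x_1,x_2)\|\le2.02\|w\|_1.
\]
\item[(c)] If $\mu\ge5$ and $|D_{ij}|\le\mu\sqrt{m_i}/5$ for all $i,j$, then all entries of all frame vectors are at most $\mu/\sqrt n$ in modulus.
\item[(d)] There are $\nu-|\Lambda|$ orthonormal vectors $\psi_j$ for which the $\Phi_1\psi_j$ are standard basis vectors indexed outside $\Lambda_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\R^n=\R^\nu\oplus\R^\nu$. Index each half by $G\times(\F_2^2)^q$, where $4^q=\max m_i$ and $G$ is a vector space over $\F_2$. Let $W$ be the Walsh--Hadamard matrix of this group, which is symmetric and orthogonal with entries $\pm\nu^{-1/2}$. By (\ref{size}), $|G|\ge|S|^3$. Choosing elements one at a time, and avoiding all sums of three earlier ones (repetitions allowed), we may identify $S$ with a Sidon set in $G$.

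On $\F_2^2$, both $v_0=(1,0,0,0)$ and $v_1=\frac12(1,1,1,-1)$ have Walsh transforms with entries $\pm\frac12$. If $m_i=4^j$, define in the first half
\[
e_i=\one_{\{i\}}\otimes v_1^{\otimes j}\otimes v_0^{\otimes(q-j)}.
\]
This vector has $m_i$ nonzero entries, each of modulus $m_i^{-1/2}$. Its transform is $(We_i)(\xi,\xi')=\pm\nu^{-1/2}(-1)^{\xi\cdot i}$, with a sign that depends only on $i$ and $\xi'$.

Let $U$ be the $\nu\times|S|$ matrix with columns $e_i$. Add zero columns to $D$ until it has $\nu$ columns, which preserves (\ref{compat}), and put
\[
B=\nu^{-1/2}WUD,\qquad\varepsilon=a|S||Q|/\nu .
\]
Applying (\ref{sidon}) for each fixed $\xi'$ gives the first inequality below, and Cauchy--Schwarz gives the second:
\begin{equation}\label{B}
\frac{\|Dw\|_2}{\sqrt3}\le\|Bw\|_1\le\|Dw\|_2\le a\sqrt{|S|}\,\|w\|_1 .
\end{equation}
The matrix $B$ has at most $|Q|$ nonzero columns, with entries at most $a|S|/\nu$ in modulus. Also $\varepsilon a\sqrt{|S|}\le1/100$ by (\ref{size}). Testing (\ref{compat}) on a standard basis vector shows that $\theta a\sqrt{|S|}\ge1$. Consequently
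\begin{equation}\label{BT}
\|B^Tu\|_1\le\varepsilon\|u\|_1,\qquad\varepsilon\|Bw\|_1\le\frac{\|w\|_1}{100},\qquad\varepsilon\le\frac{\theta}{100}.
\end{equation}

Let $\Psi=W\oplus W$ and $J(u,w)=(Bw,-B^Tu)$. Since $J$ is skew-symmetric, its Cayley transform $(\Id-J)(\Id+J)^{-1}$ is orthogonal. Let $E$ be the isometry that replaces the first component of $(u,w)$ by $R$ copies of $u/\sqrt R$, so that $\|E(u,w)\|_1=\sqrt R\|u\|_1+\|w\|_1$. Define
\[
\Phi_1=E\Psi,\qquad\Phi_2=E(\Id-J)(\Id+J)^{-1}\Psi .
\]
These are Parseval frames with $(R+1)\nu\le Rn$ vectors. Both clusters are the set $\Lambda$ in the second component. Property (d) holds with $\psi_j=\Psi(0,\one_{\{j\}})$, $j\notin\Lambda$.

For (a), write an arbitrary $x$ as $\Psi(\Id+J)(u,w)$. Then
\[
\Phi_1x=E(u+Bw,\,w-B^Tu),\qquad\Phi_2x=E(u-Bw,\,w+B^Tu).
\]
The identity $|\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}$, together with (\ref{compat}), (\ref{B}) and (\ref{BT}), gives
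\begin{align*}
\|(x,x)\|_\Lambda&\le2\|\one_\Lambda w\|_1+2\|B^Tu\|_1\le2\theta\Big(\sqrt3\,\|Bw\|_1+\frac{\|u\|_1}{100}\Big),\\
\|(x,x)\|&\ge2\sqrt R\max\{\|u\|_1,\|Bw\|_1\}.
\end{align*}
This proves (a).

For (b), put $z=(0,w)$, $x_1=\Psi(\Id+J^2)z$ and $x_2=\Psi(\Id+J)^2z$. Then $x_2-x_1=2\Psi Jz=(2\nu^{-1/2}UDw,0)$, and
\[
\Phi_1x_1=E(0,\,w-B^TBw),\qquad\Phi_2x_2=E(0,\,w+B^TBw).
\]
Since $\|B^TBw\|_1\le\|w\|_1/100$ by (\ref{BT}), the same identity proves (b).

For (c), note that up to factors of at most one the frame vectors are the columns of $\Psi$ and of
\[
\Psi(\Id-J)^{-1}(\Id+J)=\Psi+2\Psi J(\Id-J)^{-1}.
\]
Consider the norm $|(u,w)|=10\varepsilon\|u\|_1+\|w\|_1$. By (\ref{BT}), $|Jz|\le|z|/10$ for all $z$. Standard basis vectors have norm at most one, so the columns of $(\Id-J)^{-1}$ have norm at most $10/9$. Moreover, $\Psi J(u,w)=(\nu^{-1/2}UDw,-WB^Tu)$, whence
\[
\|\Psi J(u,w)\|_\infty\le\frac1{\sqrt\nu}\max\Big\{\frac\mu5\|w\|_1,\ \varepsilon\|u\|_1\Big\}\le\frac{\mu}{5\sqrt\nu}\,|(u,w)|.
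\]
All entries are therefore at most $(1+4\mu/9)/\sqrt\nu\le\mu/\sqrt n$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Part (i).} Apply Lemma \ref{plant} to the $1\times1$ matrix $D=(a)$, with $a=2\sqrt{n/s}$, $\theta=1/a$ and $m_1=1$. Condition (\ref{size}) holds for $s\ge800$, and (a) gives $\kappa_0^2N\le s$. By (b) with $w=1$, there is a pair with
\[
\|(x_1,x_2)\|_\Lambda\ge2,\qquad\|(x_1,x_2)\|\le2.02,\qquad\|x_2-x_1\|_2=4\sqrt{2/s}.
\]
We use the $\ell^1$ quotient property of Gaussian matrices \cite{Gl,Wo}; see \cite[Chapter 11]{FR}. It states that if $A$ is a standard Gaussian $k\times M$ matrix with $M\ge2k$, then with probability at least $1-e^{-ck}$ every $v\in\R^k$ equals $A\zeta$ for some $\zeta$ with
\[
\|\zeta\|_1\le\frac{C\|v\|_2}{\sqrt{\log(eM/k)}}.
\]
Write $\cH_M=\ker\Gamma$ as before. Let $A$ have the columns $\Gamma\psi_j$, with $\psi_j$ from (d), so that $M=\nu-1\ge2k$. Take $v=\Gamma(x_2-x_1)$. With probability at least $1-e^{-k/2}$ we have $\|v\|_2\le2\sqrt k\,\|x_2-x_1\|_2$. On both events,
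\[
\|\zeta\|_1\le C\sqrt{\frac{k}{s\log(en/k)}} .
\]
The vector $x_1'=x_1+\sum_j\zeta_j\psi_j$ satisfies $x_1'-x_2\in\cH_M$ and has the same cluster coefficients as $x_1$. Hence $\kappa\ge2/(2.02+\|\zeta\|_1)$, which proves (i).

\emph{Part (ii).} Choose $b=2^r$ with $s^{1/10}/2<b\le s^{1/10}$, and let $F=\F_2^r$. For $s_0$ large we have $r\ge48$, $\sqrt b\ge2r$ and $\log b\ge\frac1{20}\log s\ge2\lambda$.

Given a map $\tau:F\to\F_2^{3r}$, call an $r$-element set $T\subset F$ \emph{good} if it is a Sidon set and $\tau(i)\notin\operatorname{span}\tau(T)$ for all $i\in F\setminus T$. A uniformly random $T$ fails the first condition with probability at most $\binom r4/(b-3)\le r^4/b$. For each fixed $T$, a map $\tau$ with independent uniform values fails the second with probability at most $b\,2^{r-3r}=1/b$. By averaging, we can fix $\tau$ so that all but a fraction $(r^4+1)/b$ of the sets $T$ are good.

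Put $a=\sqrt{8n/s}$. Let $t$ be the least of $1,4,16,\dots$ with $t\ge25a^2/\mu^2$. Let $\ell$ be the largest of $1,4,16,\dots$ with
\[
\ell\le\min\Big\{t,\ \frac{\log b}{2\lambda}\Big\},
\]
and set $\gamma=\sqrt{\ell/t}\le1$. The matrix $D$ has row set $S=F\times\{0,1\}$, and its column set $Q$ is the disjoint union of $\Lambda=\F_2^r$ and $\F_2^{3r}$. For $w=(\alpha,\beta)\in\R^Q$ and $i\in F$, define
\begin{gather*}
g(i)=\sum_{\xi\in\F_2^r}\alpha_\xi(-1)^{\xi\cdot i},\qquad h(i)=\sum_{\xi\in\F_2^{3r}}\beta_\xi(-1)^{\xi\cdot\tau(i)},\\
(Dw)_{(i,0)}=a\gamma h(i),\qquad(Dw)_{(i,1)}=a\big(g(i)+\gamma h(i)\big).
\end{gather*}
Assign $m_{(i,0)}=\ell$ and $m_{(i,1)}=t$.

We check the hypotheses of Lemma \ref{plant}. By Parseval's identity and Cauchy--Schwarz,
\[
\|Dw\|_2^2\ge\frac{a^2}2\sum_{i\in F}g(i)^2=\frac{a^2b}2\|\alpha\|_2^2\ge\frac{a^2}2\|\alpha\|_1^2,
\]
so (\ref{compat}) holds with $\theta=\sqrt2/a$. We have $|S|=2b$, $|Q|\le2b^3$ and $t\le4a^2=32n/s$. Thus (\ref{size}) follows from $160b^4\le\sqrt s$ and $512b^3\le s$, which hold for $s_0$ large. The entries of $D$ are at most $a\gamma\le\mu\sqrt\ell/5$ in modulus in the rows $(i,0)$, and at most $a\le\mu\sqrt t/5$ in the rows $(i,1)$. By (a) and (c), the resulting frames satisfy $\kappa_0^2N\le s$ and the required bound on their entries.

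Now draw the pixels. Call $i\in F$ \emph{hidden} if the $\ell$ pixels supporting $e_{(i,0)}$ are all missing. These events are independent, and each has probability $e^{-\lambda\ell}\ge b^{-1/2}$. The number of hidden indices has mean at least $\sqrt b\ge2r$. By Chebyshev's inequality, it is less than $r$ with probability at most $4/\sqrt b$. When it is at least $r$, choose $r$ hidden indices uniformly at random. By symmetry, they form a uniformly distributed $r$-element subset of $F$. So a good set $T$ of hidden indices exists with probability at least
\[
1-\frac4{\sqrt b}-\frac{r^4+1}{b}\ge1-s^{-c}.
\]

Given such a $T$, let $\beta$ be the uniform probability vector on the annihilator of $\tau(T)$ in $\F_2^{3r}$. Then $\|\beta\|_1=1$, and $h(i)$ equals $1$ if $\tau(i)\in\operatorname{span}\tau(T)$ and $0$ otherwise. Since $T$ is good, $h=\one_T$. Next put
\[
\alpha_\xi=-\frac\gamma b\sum_{i\in T}(-1)^{\xi\cdot i}.
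\]
Then $g=-\gamma\one_T$, and (\ref{sidon}) gives $\|\alpha\|_1\ge\gamma\sqrt{r/3}$. The vector $Dw$ is supported on $T\times\{0\}$. Every index in $T$ is hidden, so the pair given by (b) satisfies $x_2-x_1\in\cH_M$. Therefore
\[
\kappa\ge\frac{\|\alpha\|_1}{1.01(\|\alpha\|_1+1)}\ge\min\Big\{\frac34,\ \frac{\gamma\sqrt{r/3}}{5.05}\Big\}.
\]
If $\ell=t$, then $\gamma\sqrt{r/3}\ge4$ and $\kappa\ge3/4$. Otherwise $t>1$, and the choices of $t$ and $\ell$ give $t<800n/(\mu^2s)$ and $\ell>\log b/(8\lambda)$. In that case
\[
\gamma^2r\ge\frac{\mu^2s\,r\log b}{6400\,\lambda n}\ge\frac{c\mu^2s\log^2s}{\lambda n},
\]
which proves (ii).
\end{proof}

Finally, the bare condition $\kappa_0<1/2$ does not allow the loss of even one generic direction. Split $\R^n$ into $n/2$ coordinate planes. Let $\Phi_1$ be the standard basis and $\Phi_2$ its rotation by $\pi/4$ in each plane. Let $\Lambda_1$ consist of the first coordinate of each plane, and let $\Lambda_2=\emptyset$. In each plane $\|\Phi_2(u,v)\|_1=\sqrt2\max\{|u|,|v|\}$, so $\kappa_0=\sqrt2-1<1/2$. Suppose $\cH_M$ is spanned by a standard Gaussian vector $y=(u_i,v_i)_i$. Taking $x_1=(u_i+\sgn(u_i)|v_i|,\,0)_i$ and $x_2=x_1-y$ gives
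\[
\kappa\ge\frac{\sum_i(|u_i|+|v_i|)}{\sum_i\big(|u_i|+(1+\sqrt2)|v_i|\big)}\longrightarrow2-\sqrt2>\frac12
\]
in probability as $n\to\infty$. By Theorem \ref{upper}(i), this cannot happen for bases once $\kappa_0$ is below an absolute constant. We have not determined the best such constant, nor the sharp pixel bound when $s=N^{o(1)}$ or $\lambda>\frac1{40}\log s$.

\begin{thebibliography}{99}

\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, arXiv:1903.12135 (2019).

\bibitem{BIK} W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568 (2026).

\bibitem{CP} E. J. Cand\`es, Y. Plan, A probabilistic and RIPless theory of compressed sensing, IEEE Trans. Inform. Theory 57 (2011) 7235--7254.

\bibitem{CR} E. J. Cand\`es, J. Romberg, Sparsity and incoherence in compressive sampling, Inverse Problems 23 (2007) 969--985.

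\bibitem{CCL} P. G. Casazza, X. Chen, R. G. Lynch, Preserving injectivity under subgaussian mappings and its application to compressed sensing, arXiv:1710.09972 (2017).

\bibitem{CZJDL} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557 (2026).

\bibitem{Do} V. T. Do, Multi-component separation, inpainting and denoising with recovery guarantees, arXiv:2202.02806 (2022).

\bibitem{DLK} V. T. Do, R. Levie, G. Kutyniok, Analysis of simultaneous inpainting and geometric separation based on sparse decomposition, arXiv:2009.09398 (2020).

\bibitem{DK} D. L. Donoho, G. Kutyniok, Microlocal analysis of the geometric separation problem, Comm. Pure Appl. Math. 66 (2013) 1--47.

\bibitem{ESQD} M. Elad, J.-L. Starck, P. Querre, D. L. Donoho, Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA), Appl. Comput. Harmon. Anal. 19 (2005) 340--358.

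\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{GG} A. Yu. Garnaev, E. D. Gluskin, On widths of the Euclidean ball, Dokl. Akad. Nauk SSSR 277 (1984) 1048--1052.

\bibitem{Gl} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989) 85--96.

\bibitem{Go} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{KKZ} E. J. King, G. Kutyniok, X. Zhuang, Analysis of inpainting via clustered sparsity and microlocal analysis, J. Math. Imaging Vision 48 (2014) 205--234.

\bibitem{KM} E. J. King, J. M. Murphy, A theoretical guarantee for data completion via geometric separation, arXiv:1705.10745 (2017).

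\bibitem{MBKW} M. M\"arz, C. Boyer, J. Kahn, P. Weiss, Sampling rates for $\ell^1$-synthesis, arXiv:2004.07175 (2020).

\bibitem{Ma} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188--197.

\bibitem{RSV} H. Rauhut, K. Schnass, P. Vandergheynst, Compressed sensing and redundant dictionaries, IEEE Trans. Inform. Theory 54 (2008) 2210--2219.

\bibitem{RZ} M. Rudelson, S. Zhou, Reconstruction from anisotropic random measurements, arXiv:1106.1151 (2011).

\bibitem{Si} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626--633.

\bibitem{Wo} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1--13.

\end{thebibliography}

\end{document}
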